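\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Dset}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{{|\kern-0.25ex|\kern-0.25ex|#1|\kern-0.25ex|\kern-0.25ex|}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximate Local Identifiability of $l_1$-minimization Dictionary Learning: a Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the local minima of $l_1$-minimization dictionary learning when the complete reference dictionary $D_0\in\R^{K\times K}$ is not one of them. For $s$-sparse Gaussian coefficients and large $K$, Wu and Yu showed that every $\mu$-coherent $D_0$ is a local minimum of the expected objective if $\mu\sqrt s<1$, and that constant inner-product dictionaries are not if $\mu\sqrt s>1$. This leaves open whether a larger sparsity level is possible when a small error is tolerated. We prove that in the worst case it is not. For every $s\ge2$, every small $\eps>0$ and every $K\ge(s/\eps)^{C_0}$, we construct a dictionary with $\mu\sqrt s=1+\eps$ for which every non-degenerate local minimum misses some atom by more than $\delta_0$. Here $C_0$ and $\delta_0>0$ are absolute constants, so the worst-case error jumps at the phase boundary. Constant inner-product dictionaries behave in the opposite way. For any fixed $s>\mu^{-2}$, they have exponentially many inequivalent strict local minima with all atoms within $\sqrt{2\mu}$ of the truth. Both results also hold for the Bernoulli-Gaussian model, at its own phase boundary.
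\end{abstract}

\section{Introduction}
Dictionary learning looks for a set of atoms in which given signals have sparse representations (Olshausen and Field, 1997). A standard formulation measures sparsity by the $l_1$-norm. For a signal $x\in\R^K$ and a dictionary $D\in\R^{K\times K}$, let
\[
l(x,D)=\min\{\|\alpha\|_1:\ x=D\alpha\}.
\]
Given signals $x_1,\dots,x_N$, one solves
\begin{equation}\label{eq:emp}
\min_{D\in\Dset}\ L_N(D)=\frac1N\sum_{i=1}^N l(x_i,D),
\end{equation}
where $\Dset$ is the set of $K\times K$ matrices with unit columns. Suppose that $x_i=D_0\alpha_i$ for a reference dictionary $D_0$ and sparse random vectors $\alpha_i$. An algorithm that converges to a local minimum of (\ref{eq:emp}) can estimate $D_0$ well only if some local minimum lies near $D_0$. This paper asks when such a local minimum exists.

\medskip
\noindent\textbf{Exact and approximate local identifiability.}
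The reference dictionary is called locally identifiable if it is itself a local minimum. Gribonval and Schnass (2010) gave a sufficient condition for complete dictionaries, and Geng et al.\ (2011) gave one for over-complete dictionaries. Wu and Yu (2018), henceforth WY, found the exact phase boundary for complete dictionaries in the population case $N=\infty$. For coefficient vectors with $s\ll K$ nonzero entries, their condition holds for all dictionaries of coherence $\mu$ up to $s\approx\mu^{-2}$. Beyond this level it fails for the dictionary whose atoms all have inner product $\mu$. Wang, Wu and Yu (2020) extended the condition to more general coefficient models.

These necessary conditions show that $D_0$ has a descent direction. They give no estimate of how far away the nearest local minimum is. The distinction matters in related formulations. For her response maximization criterion, Schnass (2015) proved exact identifiability up to sparsity $O(\mu^{-1})$, but approximate identifiability up to $O(\mu^{-2})$, apart from logarithmic factors. Gribonval et al.\ (2015) likewise locate a minimum of the penalized objective near $D_0$, rather than at $D_0$. One may therefore hope to improve the sparsity level of WY by allowing a small error in each atom.

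\medskip
\noindent\textbf{Contributions.}
We determine how much this relaxation gains when $K$ is large compared with $s$.
\begin{itemize}
\item In the worst case it gains nothing, not even a constant factor. For $K\ge(s/\eps)^{C_0}$ we construct a dictionary whose coherence exceeds the WY threshold by a factor $1+\eps$, and for which every non-degenerate local minimum misses an atom by an absolute constant (Theorem \ref{thm:cliff}). This constant does not depend on $\eps$, $\mu$, $s$ or $K$. Non-degeneracy is condition (ii) of Definition \ref{def:acc}, and a dictionary with accurate atoms can violate it only by being nearly singular. To our knowledge, this is the first lower bound of this kind for the population objective.
\item For the example that shows the WY bound to be tight, the gain is unlimited. At every fixed sparsity level beyond the phase boundary, a constant inner-product dictionary has $e^{\Omega(K)}$ inequivalent strict local minima within $\sqrt{2\mu}$ of it in every atom (Theorem \ref{thm:many}). Each of them recovers a positive fraction of the atoms exactly.
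\item Consequently, making atoms less collinear can destroy approximate identifiability, although it can only help the WY condition.
\end{itemize}

\noindent\textbf{Other related works.}
Our lower bound concerns the formulation (\ref{eq:emp}) and is not information-theoretic. Complete dictionaries can be recovered without incoherence by other methods (Spielman et al., 2012; Sun et al., 2017; Hu and Huang, 2023). Wang, Wu and Yu (2020) showed that no dictionary other than $D_0$ can be a \emph{sharp} local minimum of the population objective, up to signs and permutation. That result does not restrict the minima studied here, which are not sharp. Dorrell (2026) uses first-order conditions to constrain learned features in nonnegative sparse coding. Our proofs use the first-order condition of Gribonval and Schnass (2010) in population form, and the rescaling of matrix factorizations found in Bach et al.\ (2008). The main new ingredient is a second-order analysis at an unknown local minimum, which may be far from $D_0$ in spectral norm.

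\medskip
Section \ref{sec:prelim} fixes the models and the notion of accuracy. Section \ref{sec:pop} states the population results and sketches their proofs, and Section \ref{sec:finite} draws consequences for finite samples. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $e_1,\dots,e_K$ for the standard basis, $\one$ for the all-ones vector and $\one_T$ for the indicator vector of a set $T$. For $v\in\R^K$, the vector $v_T\in\R^K$ agrees with $v$ on $T$ and is zero elsewhere, and $|v|$ is the entrywise absolute value. Rows of matrices are treated as column vectors. For matrices, $\ip{U}{V}=\tr(U^TV)$, and $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\sigma_{\min}$ denote the Frobenius norm, the spectral norm and the least singular value.

The atoms of $D$ and $D_0$ are $d_k$ and $d_k^0$, and $M_0=D_0^TD_0$. We call $D_0$ \emph{$\mu$-coherent} if all off-diagonal entries of $M_0$ are at most $\mu$ in absolute value.

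\subsection{Basic assumptions}
\noindent\textbf{Assumption I} (Complete dictionaries). \emph{The matrix $D_0\in\Dset$ is invertible.}

\smallskip
\noindent\textbf{Assumption II} (Signal generation). \emph{The signals are i.i.d.\ copies of $x=D_0z_S$, where $z\in\R^K$ is standard Gaussian and the independent support $S$ follows one of two models.}
\begin{description}
\item[$SG(s)$.] $S$ is a uniformly random subset of $\{1,\dots,K\}$ of size $s$.
\item[$BG(p)$.] $S$ contains each index independently with probability $p$.
\end{description}
We treat both models together by setting $p=s/K$, and we assume $2\le s<K$. For $k\ne l$ let $q=\mathbb P(k\in S\mid l\in S)$. Thus $q=(s-1)/(K-1)$ under $SG(s)$ and $q=p$ under $BG(p)$. In both cases $q\le s/K$.

The group norms of WY can be written as
\[
\nn{v}=p^{-1}\,\E\|v_S\|_2 .
\]
We denote the dual norm by $\nn{\cdot}^*$ and define the \emph{critical coherence}
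\[
\mu_*=\nn{\one}/K=\E\big[\,|S|^{-1/2}\,\big|\,1\in S\big].
\]
Under $SG(s)$ we have $\mu_*=s^{-1/2}$. Under $BG(p)$, Jensen's inequality gives $(s+1)^{-1/2}\le\mu_*\le s^{-1/2}$.

\begin{definition}[Approximate local identifiability]\label{def:acc}
An invertible $D\in\Dset$ is \emph{$\delta$-accurate} if, for every $k$,
\[
\text{(i)}\quad \|d_k-d_k^0\|_2\le\delta,\qquad\qquad
\text{(ii)}\quad \tfrac12\le (D^{-1}D_0)_{kk}\le\tfrac32 .
\]
We call $D_0$ \emph{$\delta$-identifiable} with respect to an objective if the objective has a $\delta$-accurate local minimum on $\Dset$.
\end{definition}

\noindent\textbf{Remarks:}\\
(1) Condition (i) uses the distance of Schnass (2015). Condition (ii) is a mild non-degeneracy requirement: the regression slope of each fitted coefficient on the true one lies between $1/2$ and $3/2$. Since
\[
(D^{-1}D_0)_{kk}-1=e_k^TD^{-1}(d_k^0-d_k),
\]
condition (ii) follows from (i) whenever $\sigma_{\min}(D)\ge2\delta$.\\
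(2) The set of local minima is invariant under permutations and sign changes of the atoms. No matching of atoms is therefore needed in the definition.

\section{Population Analysis}\label{sec:pop}
For invertible $D\in\Dset$, let $H=D^{-1}D_0$ have rows $h_1,\dots,h_K$. Conditioning on $S$ gives
\[
\E\, l(x,D)=\sqrt{2/\pi}\;p\,L(D),\qquad L(D)=\sum_{k=1}^K\nn{h_k}.
\]
For singular $D$ the expectation is infinite, and we set $L(D)=\infty$. Identifiability in this section refers to $L$.

Let $m_k\in\R^{K-1}$ be the $k$-th column of $M_0$ without its diagonal entry. Theorem 1 of WY states that $D_0$ is a local minimum of $L$ if
\begin{equation}\label{eq:WY}
\max_k\nn{m_k}^*<1-q,
\end{equation}
and is not one under the reverse strict inequality. Here the norm is that of the same model on $\R^{K-1}$, whose critical coherence is at least $\mu_*$. Lemma \ref{lem:norm}(a) then gives $\nn{m_k}^*\le\|m_k\|_\infty/\mu_*$. Hence (\ref{eq:WY}) holds for every $\mu$-coherent dictionary with $\mu<(1-q)\mu_*$.

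To go past this boundary we need conditions that hold at an arbitrary local minimum. Put
\[
A=H^{-1},\quad M=D^TD,\quad \lambda_k=\nn{h_k},\quad \Lambda=\diag(\lambda_k),\quad
X=A\Lambda A^T,\quad \Gamma=M\Lambda A^T .
\]
Let $a_k$ be the columns of $A$ and $g_k$ the rows of $\Gamma$. Since $D=D_0A$,
\begin{equation}\label{eq:ident}
g_k=XM_0a_k,\qquad H^T\Gamma=M_0X,\qquad HX=\Lambda A^T .
\end{equation}
If $y$ vanishes wherever $h$ does, then $t\mapsto\nn{h+ty}$ is smooth near $0$. Its second derivative at $0$ is a nonnegative quadratic form in $y$, which we denote by $Q_h(y)$.

\begin{lemma}[Optimality conditions]\label{lem:opt}
Let $D$ be an invertible local minimum of $L$, and let $P_k=I-d_kd_k^T$.
\begin{enumerate}
\item For every $k$, the vector $g_k$ is a subgradient of $\nn{\cdot}$ at $h_k$.
\item If a matrix $\Delta$ with rows $\Delta_k$ vanishes wherever $H$ does, then
\begin{equation}\label{eq:second}
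\sum_{k}\Big[Q_{h_k}(\Delta_k)+\lambda_k\|P_kD\Delta a_k\|_2^2
-2\ip{g_k}{\Delta_k}\ip{d_k}{D\Delta a_k}\Big]+2\ip{\Gamma}{\Delta A\Delta}\ \ge\ 0 .
\end{equation}
\end{enumerate}
\end{lemma}

Our lower bound uses a dictionary in which only one atom violates (\ref{eq:WY}).

\begin{example}[One central atom]\label{eg:one}
For $0<\mu\le0.72$, let
\[
b=(0.9,\,b_0,\dots,b_0)^T\quad\text{with }b_0=\mu/0.9,\qquad C=\diag(1-b_k^2),
\]
and let $D_0$ be any square matrix with $D_0^TD_0=C+bb^T$. The first atom has inner product $\mu$ with every other atom. All remaining inner products equal $b_0^2<\mu$. Since $C\succeq0.19I$, we have $\sigma_{\min}(D_0)>0.43$.
\end{example}

\begin{theorem}[No accurate local minimum]\label{thm:cliff}
There are absolute constants $\delta_0>0$ and $C_0$ such that the following holds under both models. Let $s\ge2$, $0<\eps\le1/100$ and $K\ge(s/\eps)^{C_0}$. Then the dictionary of Example \ref{eg:one} with $\mu=(1+\eps)\mu_*$ is not $\delta_0$-identifiable.
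\end{theorem}

\noindent\textbf{Proof sketch.}
Suppose that $D$ is an accurate local minimum. We apply (\ref{eq:second}) to each column of $H$ and add the inequalities. Atoms $2,\dots,K$ satisfy (\ref{eq:WY}) with room to spare, and as a result the whole off-diagonal part of $H$ is controlled by the small entries of its first row. We then bound these entries independently of $K$. It follows that the dictionary as a whole has hardly moved, so the first-order condition forces the first atom to turn away from the others. Finally, we rescale the small entries of the first row and the first column of $H$ at the same time. The first perturbation has almost no curvature, and the second has bounded curvature. Their mixed derivative stays away from zero because the first atom has moved. This contradicts (\ref{eq:second}). The details are in Section \ref{pf:cliff}.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
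Let $s,\eps,K$ be as in Theorem \ref{thm:cliff}, and let $0\le\delta\le\delta_0$.
\begin{enumerate}
\item If $\mu\le(1-\eps)\mu_*$, every $\mu$-coherent dictionary is $\delta$-identifiable.
\item If $\mu\ge(1+\eps)\mu_*$, some $\mu$-coherent dictionary is not $\delta$-identifiable.
\end{enumerate}
\end{corollary}
The first part is the result of WY, since $q<\eps$. The second part is Theorem \ref{thm:cliff}.

\medskip
\noindent\textbf{A discontinuous phase transition.}
For fixed $s$ we may take $\eps=sK^{-1/C_0}$. The worst-case error then rises from zero to at least $\delta_0$ across a window of coherences whose width tends to zero. Moreover, any $D\in\Dset$ with $\|D-D_0\|_{\rm op}\le\delta_0$ is $\delta_0$-accurate, because $\sigma_{\min}(D_0)>0.43$ and $\delta_0$ is small. So in spectral or Frobenius norm, the gap holds for all local minima with no side condition. Theorem \ref{thm:cliff} covers a much larger set, since Definition \ref{def:acc} allows spectral distances of order $\delta_0\sqrt K$.

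\medskip
The natural candidate for Theorem \ref{thm:cliff} would have been the extremal example of WY.

\begin{example}[Constant inner-product dictionaries]\label{eg:const}
Let $M_0=(1-\mu)I+\mu\one\one^T$. For fixed $s$, let $\mu_\infty=\lim_{K\to\infty}\mu_*$, which is at most $s^{-1/2}$. If $\mu>\mu_\infty$ and $K$ is large, every atom violates (\ref{eq:WY}).
\end{example}

\begin{theorem}[Exponentially many accurate local minima]\label{thm:many}
Fix either model, $s\ge2$ and $\mu\in(\mu_\infty,1)$, and let $D_0$ be as in Example \ref{eg:const}. There is $\theta\in(0,1)$ such that, for all large $K$ and every set $J$ of $\lfloor\theta K\rfloor$ indices, $L$ has a strict local minimum $D_J$ with the following properties.
\begin{enumerate}
\item For $k\in J$, we have $d_k=d_k^0$.
\item For $k\notin J$, the atom $d_k$ is not parallel to any reference atom, and $\|d_k-d_k^0\|_2\le\sqrt{2\mu}$.
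\item If $\mu\le3/4$, then $D_J$ is $\sqrt{2\mu}$-accurate.
\end{enumerate}
In particular, these $\binom{K}{\lfloor\theta K\rfloor}$ local minima are inequivalent under permutations and sign changes.
\end{theorem}

\noindent\textbf{Proof sketch.}
We keep the atoms in $J$ fixed and subtract combinations of them from the other atoms. On this family, the objective is strictly convex in suitable coordinates. Leaving the family creates new nonzero entries in $H$, which has a first-order cost. We choose the size of $J$ so that the competing linear terms in the columns indexed by $J$ vanish in the limit. The remaining linear terms are strictly smaller than the cost. See Section \ref{pf:many}.

\medskip
\noindent\textbf{The role of atom collinearity.}
Condition (\ref{eq:WY}) is preserved when off-diagonal entries of $M_0$ decrease in absolute value. Approximate identifiability is not. Under $SG(s)$, take $\mu=1.01/\sqrt s$ with $s$ so large that $\sqrt{2\mu}\le\delta_0$, and let $K$ be large. Then Example \ref{eg:const} is $\delta_0$-identifiable. Example \ref{eg:one} arises from it by lowering all inner products among atoms $2,\dots,K$ from $\mu$ to $O(\mu^2)$, and it is not $\delta_0$-identifiable.

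\section{Finite sample analysis}\label{sec:finite}
A nonsmooth empirical objective can have local minima with no population counterpart; see Wang, D\'iaz and Jiang (2026) for this phenomenon in another problem. We therefore fix a radius $\tau>0$, which may be arbitrarily small. We call $D$ a \emph{$\tau$-local minimum} if it minimizes $L_N$ over $\{D'\in\Dset:\|D'-D\|_F\le\tau\}$. Every global minimum is of this kind.

\begin{corollary}\label{cor:finite}
Fix $D_0$ and $\tau>0$. Almost surely, the following hold for all large $N$.
\begin{enumerate}
\item In the setting of Theorem \ref{thm:cliff}, no $\tau$-local minimum of $L_N$ is $\delta_0$-accurate.
\item In the setting of Theorem \ref{thm:many}, $L_N$ has a local minimum within Frobenius distance $\tau$ of each $D_J$.
\end{enumerate}
\end{corollary}
Thus collecting more signals does not remove the error in Theorem \ref{thm:cliff}.

\section{Conclusions and future work}
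When $K$ is polynomially large in $s$, the worst-case coherence threshold of WY also governs approximate local recovery, with the same leading constant. Beyond the threshold, the outcome depends on more than the coherence. One violating atom can leave no accurate local minimum, while $K$ violating atoms can leave exponentially many.

Three questions remain open. First, we do not know whether condition (ii) of Definition \ref{def:acc} can be dropped from Theorem \ref{thm:cliff}. Our proof needs the diagonal of $H$ to stay away from zero. Second, our results do not cover $s$ proportional to $K$, and we have not optimized $C_0$ or $\delta_0$. Third, it would be useful to have a criterion for approximate identifiability of a given dictionary. The two examples show that such a criterion cannot be monotone in the entries of $M_0$.

\appendix
\section{Appendix}
We first remove the constraint on the atoms. For any invertible $H$ with rows $h_k$, let
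\[
\rho_k=\|D_0H^{-1}e_k\|_2,\qquad F(H)=\sum_k\rho_k\nn{h_k},
\]
and let $D$ be $D_0H^{-1}$ with its columns normalized. Then $D^{-1}D_0=\diag(\rho_k)H$, so $F(H)=L(D)$. Let $g_k$ be the rows of $\Gamma=D^TD\,\diag(\nn{h_k})H^{-T}$. This agrees with Section \ref{sec:pop} when all $\rho_k=1$.

Each $\rho_k$ is smooth in $H$, with derivative $-\ip{d_k}{D_0H^{-1}\Delta H^{-1}e_k}$ in the direction $\Delta$. Since $\nn{\cdot}$ is Lipschitz,
\begin{equation}\label{eq:expand}
F(H+\Delta)-F(H)=\sum_k\rho_k\Big[\nn{h_k+\Delta_k}-\nn{h_k}-\ip{g_k}{\Delta_k}\Big]+O(\|\Delta\|_F^2)
\end{equation}
as $\Delta\to0$, locally uniformly in $H$ for fixed $D_0$. The elementary facts about $\nn{\cdot}$ used below are proved in Section \ref{sec:norm}.

\subsection{Proofs of the population results}
\subsubsection{Proof of Lemma \ref{lem:opt}}
\begin{proof}
The matrix $H=D^{-1}D_0$ is a local minimum of $F$, and all $\rho_k=1$. By (\ref{eq:expand}), the directional derivative of $\nn{\cdot}$ at $h_k$ dominates $\ip{g_k}{\cdot}$. This proves the first part.

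For the second part, $t\mapsto F(H+t\Delta)$ is smooth near $0$, and $\nn{h_k+t\Delta_k}$ has derivatives $\ip{g_k}{\Delta_k}$ and $Q_{h_k}(\Delta_k)$ there. Moreover,
\[
D_0(H+t\Delta)^{-1}e_k=d_k-tD\Delta a_k+t^2D\Delta A\Delta a_k+O(t^3).
\]
Hence
\[
\rho_k'(0)=-\ip{d_k}{D\Delta a_k},\qquad
\rho_k''(0)=\|P_kD\Delta a_k\|_2^2+2\ip{d_k}{D\Delta A\Delta a_k}.
\]
Also $\sum_k\lambda_k\ip{d_k}{D\Delta A\Delta a_k}=\tr(\Lambda M\Delta A\Delta A)=\ip{\Gamma}{\Delta A\Delta}$. So the left side of (\ref{eq:second}) is the second derivative of $F(H+t\Delta)$ at $0$, which is nonnegative.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:cliff}}\label{pf:cliff}
At a local minimum with nonzero diagonal entries $H_{jj}$, define
\begin{gather*}
\kappa_j=\ip{d_j}{d_j^0},\qquad \zeta_j=1-A_{jj}\kappa_j,\qquad n_j=Q_{h_j}(e_j),\\
c_j=\sum_{k\ne j}\Gamma_{kj}H_{kj},\qquad R_j=\sum_{k\ne j}\lambda_kA_{jk}^2 .
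\end{gather*}
By Lemmas \ref{lem:opt} and \ref{lem:curv}, we have $|\Gamma_{kj}|\le1$ and $0\le\Gamma_{kj}H_{kj}\le\lambda_k$.

\begin{lemma}[Perturbing one column]\label{lem:col}
For every $j$ and $\omega\in\R$, with $y_j=H_{jj}-\kappa_j-\omega$,
\[
2(\omega A_{jj}-1-\zeta_j)\,c_j\ \le\ (1+\omega^2)R_j+n_jy_j^2+\lambda_jA_{jj}^2(1-\kappa_j^2)+2\zeta_j\Gamma_{jj}y_j .
\]
\end{lemma}
\begin{proof}
Apply (\ref{eq:second}) to $\Delta=ye_j^T$, where $y=He_j-(\kappa_j+\omega)e_j$. Then $D\Delta a_k=A_{jk}\xi$ with $\xi=d_j^0-(\kappa_j+\omega)d_j$. This vector satisfies
\[
\ip{d_j}{\xi}=-\omega,\qquad \|P_j\xi\|_2^2=1-\kappa_j^2,\qquad \|\xi\|_2^2\le1+\omega^2.
\]
For $k\ne j$, put $\pi_k=\Gamma_{kj}H_{kj}$ and $t_k=A_{jk}\ip{d_k}{\xi}$. Lemma \ref{lem:curv} gives $Q_{h_k}(H_{kj}e_j)\le\pi_k$. So the $k$-th bracket in (\ref{eq:second}) is at most
\[
\pi_k+\lambda_kA_{jk}^2\|\xi\|_2^2-\lambda_kt_k^2-2\pi_kt_k
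\ \le\ 2\pi_k+(1+\omega^2)\lambda_kA_{jk}^2,
\]
where we used $-\lambda_kt_k^2-2\pi_kt_k\le\pi_k^2/\lambda_k\le\pi_k$. The $j$-th bracket equals
\[
n_jy_j^2+\lambda_jA_{jj}^2(1-\kappa_j^2)+2\omega A_{jj}\Gamma_{jj}y_j .
\]
Finally, $\Delta A\Delta=(Ay)_j\Delta$, so the last term of (\ref{eq:second}) is $2(\zeta_j-\omega A_{jj})(c_j+\Gamma_{jj}y_j)$. Adding these contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cliff}]
In this proof, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $O_s(\cdot)$ hides a factor $s^{O(1)}$. None of these constants depends on $\delta$. We fix a sufficiently small absolute constant $\delta=\delta_0$, and then a sufficiently large $C_0$. Each of the finitely many error terms of size $O_s(K^{-1/8})$ below is then at most $\delta\eps^3$. Since $\mu_*\le2^{-1/2}$ and $\eps\le1/100$,
\begin{equation}\label{eq:numbers}
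\mu<0.72,\qquad 1<b_0/\mu_*<1.2,\qquad b_0^2/\mu_*=(1+\eps)^2\mu_*/0.81<0.9 .
\end{equation}

Suppose that $D$ is a $\delta$-accurate local minimum. Separate the diagonal entries by writing $h_k=H_{kk}e_k+v_k$ and $a_k=A_{kk}e_k+u_k$, and set
\[
\nu_k=\nn{v_k},\qquad \eta_k=\|D_0u_k\|_2^2,\qquad w_k=\ip{b}{u_k},\qquad \beta_k=\ip{b}{a_k}.
\]
Let $\nu=\sum_k\nu_k$, $\eta=\sum_k\eta_k$ and $R=\sum_jR_j=\sum_k\lambda_k\|u_k\|_2^2$.

We begin with some basic estimates. Since $\|D_0z\|_2^2=z^TCz+\ip{b}{z}^2$ for all $z$, condition (i) gives
\[
\|a_k-e_k\|_2=O(\delta),\qquad |\beta_k-b_k|\le\|d_k-d_k^0\|_2\le\delta.
\]
From $D_0u_k=d_k-A_{kk}d_k^0$ we obtain
\begin{equation}\label{eq:basic1}
0.19\|u_k\|_2^2+w_k^2\le\eta_k=O(\delta^2),\qquad
\tfrac12\|d_k-d_k^0\|_2^2\le1-\kappa_k^2\le\eta_k,
\end{equation}
as well as
\begin{equation}\label{eq:zeta}
\zeta_k=\ip{d_k}{D_0u_k}=\eta_k+A_{kk}b_kw_k=O(\delta).
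\end{equation}
Next, $HA=I$ and $\|v_k\|_2\le\nu_k$ give
\begin{equation}\label{eq:basic2}
1-H_{kk}A_{kk}=\ip{v_k}{u_k}=O(\delta\nu_k),\qquad H_{kk}=1+O(\delta+\delta\nu_k).
\end{equation}
Condition (ii) gives $\max(\frac12,\nu_k)\le\lambda_k\le\frac32+\nu_k$. By Lemma \ref{lem:norm}(c),
\[
\Gamma_{kk}H_{kk}+\ip{g_k}{v_k}=\lambda_k\ge H_{kk}+\nu_k-q\|v_k\|_1 .
\]
Here $\Gamma_{kk}\le1$, $\ip{g_k}{v_k}\le\nu_k$ and $q\|v_k\|_1=O_s(\nu_k/K)$. Also $H_{kk}^2n_k\le q\|v_k\|_1$ by Lemma \ref{lem:curv}. Therefore
\begin{equation}\label{eq:basic3}
\ip{g_k}{v_k}\ge(1-\delta)\nu_k,\qquad \Gamma_{kk}=1-O(\delta\nu_k),\qquad n_k=O(\delta\nu_k).
\end{equation}

\medskip
\noindent\emph{Step 1: summing the column inequalities.}
Use Lemma \ref{lem:col} with $\omega=50$. Its left side is $(98+O(\delta))c_j$. On its right side,
\[
n_jy_j^2=O(\delta\nu_j),\qquad
\lambda_jA_{jj}^2(1-\kappa_j^2)\le2\eta_j+O(\delta\nu_j),\qquad
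\Gamma_{jj}y_j=-50+O(\delta+\delta\nu_j).
\]
By (\ref{eq:zeta}), the last estimate implies
\[
2\zeta_j\Gamma_{jj}y_j\le-(100-O(\delta))\eta_j+(100+O(\delta))b_j|w_j|+O(\delta\nu_j).
\]
Since $100/98<1.03$, we conclude that
\begin{equation}\label{eq:col}
c_j+\eta_j\le1.03\,b_j|w_j|+O(R_j+\delta\nu_j).
\end{equation}
By (\ref{eq:basic3}), $\sum_jc_j=\sum_k\ip{g_k}{v_k}\ge(1-\delta)\nu$. Summing (\ref{eq:col}) over $j$ thus gives
\begin{equation}\label{eq:sum}
\nu+\eta\le1.03\sum_jb_j|w_j|+O(R+\delta\nu).
\end{equation}
Inserting the crude bounds $w_j=O(\delta)$ and $R=O(\delta^2(K+\nu))$ shows that $\nu=O(K)$.

\medskip
\noindent\emph{Step 2: the term $R$ is negligible.}
Let $\varphi=Xb$. By (\ref{eq:ident}),
\begin{equation}\label{eq:g}
g_k=XCa_k+\beta_k\varphi,\qquad \varphi=\Gamma^THM_0^{-1}b .
\end{equation}
The vector $M_0^{-1}b=C^{-1}b/(1+b^TC^{-1}b)$ has entries $O_s(1/K)$. The entries of $\Gamma$ are at most $1$ in absolute value, and $\sum_k\|h_k\|_1=O_s(K+\nu)=O_s(K)$. Hence
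\begin{equation}\label{eq:phi}
\|\varphi\|_\infty=O_s(1).
\end{equation}
Let $G=A^TCA$. Its off-diagonal entries are $O(\delta)$, and
\[
\tfrac12\|Ge_k\|_2^2\le\sum_l\lambda_lG_{lk}^2=\ip{Ca_k}{XCa_k}=\ip{Ca_k}{g_k-\beta_k\varphi}=O_s(\sqrt K).
\]
By Lemma \ref{lem:norm}(b), the off-diagonal part of $Ge_k$ has squared dual norm at most $O(\delta^2)+O_s(K^{-1/2})=O(\delta^2)$. So $\ip{v_k}{Ge_k}=O(\delta\nu_k)$.

Now $\sum_k\ip{h_k}{Ge_k}=\tr(GH)=\tr(A^TC)$ and $G_{kk}=C_{kk}A_{kk}^2+u_k^TCu_k$. Together with (\ref{eq:basic2}), this yields
\[
\sum_kH_{kk}\,u_k^TCu_k=\sum_kC_{kk}A_{kk}(1-H_{kk}A_{kk})-\sum_k\ip{v_k}{Ge_k}=O(\delta\nu).
\]
Since $H_{kk}\ge\frac12$ and $\lambda_k\le\frac32+\nu_k$, it follows that
\begin{equation}\label{eq:R}
R=O(\delta\nu).
\end{equation}

\medskip
\noindent\emph{Step 3: the small entries of the first row control $\nu$ and $\eta$.}
The identities $b=H^T\beta$ and $w_j=\beta_j-A_{jj}b_j$ give
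\[
H_{jj}w_j=b_j(1-H_{jj}A_{jj})-\sum_{k\ne j}\beta_kH_{kj}.
\]
By (\ref{eq:basic2}), $|w_j|\le(1+O(\delta))\sum_{k\ne j}|\beta_k||H_{kj}|+O(\delta\nu_j)$. Hence
\begin{equation}\label{eq:bw}
\sum_jb_j|w_j|\le(1+O(\delta))\sum_k|\beta_k|\,\ip{b}{|v_k|}+O(\delta\nu).
\end{equation}
For $k\ge2$, parts (a) and (c) of Lemma \ref{lem:norm} give $\nu_k\ge|H_{k1}|+(\mu_*-q)\sum_{l\ne1,k}|H_{kl}|$. So, by (\ref{eq:numbers}),
\[
|\beta_k|\,\ip{b}{|v_k|}\le(b_0+\delta)\frac{b_0}{\mu_*-q}\,\nu_k\le(0.9+O(\delta))\nu_k .
\]
For $k=1$, let $T$ consist of the index $1$ and the indices of the $\lceil\sqrt K\rceil$ largest entries of $|v_1|$. Define
\[
f=(h_1)_{T^c}.
\]
Then $q|T|=O_s(K^{-1/2})$, and $\|(v_1)_T\|_1\le\nu_1/(1-q|T|)$ by Lemma \ref{lem:norm}(c). Thus
\[
|\beta_1|\,\ip{b}{|v_1|}\le(1+O(\delta))\mu\|v_1\|_1\le0.9\,\nu_1+2\mu\|f\|_1 .
\]
Insert these bounds in (\ref{eq:bw}), and then use (\ref{eq:sum}) and (\ref{eq:R}). Since $1.03\times0.9<1$, the multiples of $\nu$ on the right can be absorbed on the left. We obtain
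\begin{equation}\label{eq:control}
\nu+\eta=O(\mu\|f\|_1)=O(\nu_1).
\end{equation}

\medskip
\noindent\emph{Step 4: bounds independent of $K$.}
The $(1,1)$ entry of $M_0X=H^T\Gamma$ reads
\[
0.19X_{11}+b_1\varphi_1=H_{11}\Gamma_{11}+c_1 .
\]
Here $X_{11}\ge\lambda_1A_{11}^2\ge\nu_1/2$. By (\ref{eq:col}), (\ref{eq:R}) and (\ref{eq:control}), $c_1=O(\delta+\delta\nu_1)$. With (\ref{eq:phi}) we get $\nu_1\le O_s(1)+O(\delta\nu_1)$, so $\nu_1=O_s(1)$.

By (\ref{eq:control}), both $\nu$ and $\eta$ are $O_s(1)$. The off-diagonal part of $A$ has squared Frobenius norm $O(\eta)$, and $\max_k\lambda_k=O_s(1)$. Also $\|f\|_\infty\le\|v_1\|_1/\sqrt K$. Consequently,
\begin{equation}\label{eq:bounded}
\|X\|_{\rm op}=O_s(1),\quad \sum_k\Gamma_{k1}H_{k1}=O_s(1),\quad
\|f\|_1=O_s(1),\quad \|f\|_2=O_s(K^{-1/4}).
\end{equation}

\medskip
\noindent\emph{Step 5: the first atom has moved.}
By (\ref{eq:ident}), $H\varphi=\Lambda\beta$. Hence
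\[
H_{kk}(\varphi_k-\beta_k)=(\lambda_k-H_{kk})\beta_k-\ip{v_k}{\varphi}=O_s(\nu_k).
\]
Also $\|\beta-b\|_2^2\le2\eta$ by (\ref{eq:basic1}). So $\ip{\varphi}{\one}=Kb_0+O_s(\sqrt K)$. The first-order condition, (\ref{eq:g}) and (\ref{eq:bounded}) now give
\[
K\mu_*=\nn{\one}\ge\ip{g_1}{\one}=K\beta_1b_0+O_s(\sqrt K).
\]
Since $\mu_*/b_0=b_1/(1+\eps)$, this implies
\begin{equation}\label{eq:moved}
b_1-\beta_1\ge\eps/2 .
\end{equation}
In particular $\eta\ge\eps^2/8$, so (\ref{eq:control}) gives $\mu\|f\|_1=\Omega(\eps^2)$. By the subgradient inequality and Lemma \ref{lem:norm},
\[
\ip{g_1}{f}\ge\nn{h_1}-\nn{(h_1)_T}\ge(\mu_*-q|T|)\|f\|_1=\Omega(\eps^2).
\]
Using (\ref{eq:g}) and (\ref{eq:bounded}) once more, we find
\begin{equation}\label{eq:phif}
\ip{g_1}{f}=\beta_1\ip{\varphi}{f}+O_s(K^{-1/4}),\qquad\text{and so}\qquad \ip{\varphi}{f}\ge\Omega(\eps^2).
\end{equation}

\medskip
\noindent\emph{Step 6: a direction of negative curvature.}
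For $|t|\le1$, let
\[
\Delta=e_1f^T+t\,He_1e_1^T .
\]
This matrix vanishes wherever $H$ does, and $D\Delta a_k=\ip{f}{a_k}d_1+tA_{1k}d_1^0$. We estimate the four terms of (\ref{eq:second}) with (\ref{eq:bounded}) and (\ref{eq:phif}). By Lemma \ref{lem:curv},
\[
\sum_kQ_{h_k}(\Delta_k)\le2q|T|\,\|f\|_1+2t^2\sum_k\Gamma_{k1}H_{k1}=O_s(K^{-1/2}+t^2).
\]
The second term satisfies
\[
\sum_k\lambda_k\|P_kD\Delta a_k\|_2^2\le2f^TXf+2t^2X_{11}=O_s(K^{-1/2}+t^2).
\]
For the third term,
\begin{align*}
\sum_k\ip{g_k}{\Delta_k}\ip{d_k}{D\Delta a_k}
&=\ip{g_1}{f}\big(\ip{f}{a_1}+tA_{11}\kappa_1\big)+t\sum_k\Gamma_{k1}H_{k1}\,O(\|f\|_2+|t|)\\
&=tA_{11}\kappa_1\beta_1\ip{\varphi}{f}+O_s(K^{-1/4}+t^2).
\end{align*}
For the last term, $AH=I$ and $f_1=0$ give
\[
\Delta A\Delta=\ip{f}{a_1}\,e_1f^T+tA_{11}\,He_1f^T+t^2\,He_1e_1^T .
\]
By (\ref{eq:ident}), $\ip{\Gamma}{He_1f^T}=e_1^TM_0Xf=b_1\ip{\varphi}{f}+O_s(K^{-1/4})$. Therefore
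\[
\ip{\Gamma}{\Delta A\Delta}=tA_{11}b_1\ip{\varphi}{f}+O_s(K^{-1/4}+t^2).
\]
Altogether, (\ref{eq:second}) implies
\[
0\le2tA_{11}(b_1-\kappa_1\beta_1)\ip{\varphi}{f}+O_s(K^{-1/4}+t^2).
\]
Since $\kappa_1\le1$ and $\beta_1>0$, (\ref{eq:moved}) and (\ref{eq:phif}) show that the coefficient of $t$ is at least $\Omega(\eps^3)$. Taking $t=-K^{-1/8}$ gives $\eps^3=O_s(K^{-1/8})$. This is false for $K\ge(s/\eps)^{C_0}$, so no $\delta$-accurate local minimum exists.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:many}}\label{pf:many}
\begin{proof}
All limits are taken as $K\to\infty$ with $s$ and $\mu$ fixed.

\medskip
\noindent\emph{Step 1: the choice of $\theta$.}
For $\theta\in[0,1]$ let $\gamma(\theta)=\E(1+Z_\theta)^{-1/2}$. Here $Z_\theta$ is Binomial$(s-1,1-\theta)$ under $SG(s)$, and Poisson with mean $s(1-\theta)$ under $BG(p)$. The function $\gamma$ is continuous and strictly increasing, with $\gamma(0)=\mu_\infty$ and $\gamma(1)=1$. Let $\bar\theta\in(0,1)$ solve $\gamma(\bar\theta)=\mu$.

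Put $\rho(z)=(1-\mu+\mu z^2)^{1/2}$. The function $\mu z/\rho(z)$ increases strictly from $0$ to $\mu$ on $[0,1]$. So the equation
\begin{equation}\label{eq:z}
\mu z/\rho(z)=\gamma(\theta)
\end{equation}
defines a continuous function $z(\theta)$ on $[0,\bar\theta]$. It satisfies $0<z(\theta)<1$ for $\theta<\bar\theta$, and $z(\bar\theta)=1$. The function
\[
r(\theta)=(1-z(\theta))\,\gamma(\theta)\,(1-\theta)/\theta
\]
tends to $\infty$ as $\theta\downarrow0$ and vanishes at $\bar\theta$. We can therefore fix $\theta\in(0,\bar\theta)$ with $r(\theta)=\mu/(1-\mu)$. Writing $\gamma,z,r$ for the values at this $\theta$, we have
\begin{equation}\label{eq:tuned}
\gamma<\mu,\qquad \mu(1+r)=r .
\end{equation}

\medskip
\noindent\emph{Step 2: a convex subproblem.}
Let $|J|=n=\lfloor\theta K\rfloor$, $B=J^c$ and $m=K-n$. For $l\in B$,
\[
\gamma_K:=\nn{\one_B}/m=\E\big[\,|S\cap B|^{-1/2}\,\big|\,l\in S\big]\longrightarrow\gamma .
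\]
Let $\mathcal V$ be the space of matrices supported on $J\times B$. For $V\in\mathcal V$ with rows $v_k$, we have $(I+V)^{-1}=I-V$, and hence
\[
F(I+V)=\sum_{k\in J}\nn{e_k+v_k}+\sum_{j\in B}\|D_0(e_j-Ve_j)\|_2 .
\]
This function is coercive on $\mathcal V$. It is strictly convex, because the Euclidean norm is strictly convex on an affine subspace that avoids the origin. Its unique minimizer is invariant under permutations of $J$ and of $B$, so it has the form $V_*=t\one_J\one_B^T$.

For fixed $y\in\R$, the triangle inequality and Lemma \ref{lem:norm}(c) give
\[
K^{-1}F\big(I+\tfrac yn\one_J\one_B^T\big)\longrightarrow\theta+(1-\theta)\big[\gamma|y|+\rho(1-y)\big].
\]
These functions of $y$ are convex, and by (\ref{eq:z}) the limit has the unique minimizer $y=1-z$. So $nt\to1-z$ and $mt\to r/\gamma$.

Let $H_*=I+V_*$, and let $D_J$ be the corresponding normalized dictionary, with Gram matrix $M$. Its atoms are $d_k^0$ for $k\in J$, and the normalizations of $d_j^0-t\sum_{k\in J}d_k^0$ for $j\in B$. The latter vectors have norms $\rho_j\to\rho(z)$. For $k\ne l$, a direct computation using (\ref{eq:z}) gives
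\[
M_{kl}\longrightarrow
\begin{cases}
\mu,&k,l\in J,\\
\mu z/\rho(z)=\gamma,&\text{exactly one of $k,l$ in }J,\\
\mu z^2/\rho(z)^2=\gamma^2/\mu,&k,l\in B.
\end{cases}
\]
The rows of $H_*$ satisfy $\nn{h_l}\to1+r$ for $l\in J$, and $\nn{h_l}=1$ for $l\in B$. At $H_*$ we have $\Gamma_{kl}=M_{kl}$ for $l\in B$, and $\Gamma_{kl}=M_{kl}\nn{h_l}-t\sum_{i\in B}M_{ki}$ for $l\in J$. So by (\ref{eq:tuned}), for $k\ne l$,
\begin{equation}\label{eq:Gamma}
\Gamma_{kl}\longrightarrow
\begin{cases}
\mu(1+r)-r=0,&k,l\in J,\\
\gamma(1+r)-r\gamma/\mu=0,&k\in B,\ l\in J,\\
\gamma^2/\mu,&k,l\in B.
\end{cases}
\end{equation}
By symmetry, these limits are uniform in $k$, $l$ and $J$.

\medskip
\noindent\emph{Step 3: all other directions increase $F$.}
Let $\mathcal W$ be the space of matrices that vanish on the diagonal and on $J\times B$. Let $w$ be the $k$-th row of a matrix in $\mathcal W$.

Suppose first that $k\in B$. Lemma \ref{lem:norm} gives $\nn{e_k+w}-1\ge(1-o(1))\nn{w}$ and $\nn{w}\ge\gamma_K\|w_B\|_1$. By (\ref{eq:Gamma}),
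\[
|\ip{g_k}{w}|\le(\gamma^2/\mu)\|w_B\|_1+o(1)\|w\|_1\le(\gamma/\mu+o(1))\nn{w},
\]
and $\gamma/\mu<1$.

Suppose next that $k\in J$, so that $w$ is supported on $J\setminus\{k\}$. Let $h$ be any vector supported on $B\cup\{k\}$. The difference $\|(h+w)_S\|_2-\|h_S\|_2$ is always nonnegative. When $S\subset J\setminus\{k\}$, it equals $\|w_S\|_2$. Therefore
\[
\nn{h+w}-\nn{h}\ge\sum_l|w_l|\;\E\big[\,|S|^{-1/2}\,1_{\{S\subset J\setminus\{k\}\}}\,\big|\,l\in S\big].
\]
The expectation tends to $\theta^{s-1}/\sqrt s$ under $SG(s)$, and it is at least $e^{-s}-o(1)$ under $BG(p)$. On the other hand, $|\ip{g_k}{w}|=o(1)\|w\|_1$ by (\ref{eq:Gamma}).

Now fix a large $K$. In both cases, the increase of the norm exceeds $|\ip{g_k}{w}|$ by a positive multiple of $\|w\|_1$. Since $\Gamma$ is continuous in $H$, this remains true at $I+V$ for all $V\in\mathcal V$ near $V_*$. By (\ref{eq:expand}), there is $c>0$ such that
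\[
F(I+V+W)\ge F(I+V)+c\|W\|_F
\]
for these $V$ and all small $W\in\mathcal W$. Together with Step 2, this shows that $H_*$ is a strict local minimum of $F$ among matrices with unit diagonal. This is the usual active-set argument of nonsmooth optimization; compare Lewis (2002). Dividing each row of $D^{-1}D_0$ by its diagonal entry identifies a neighborhood of $D_J$ in $\Dset$ with a neighborhood of $H_*$ among such matrices. Hence $D_J$ is a strict local minimum of $L$.

\medskip
\noindent\emph{Step 4: accuracy.}
Property 1 holds by construction. For $j\in B$, the atom $d_j$ is not parallel to any reference atom because $t\ne0$. Moreover,
\[
\ip{d_j}{d_j^0}\longrightarrow\frac{1-\mu+\mu z}{\rho(z)}\ge\rho(z)>1-\mu,
\]
which gives property 2. The diagonal entries of $D_J^{-1}D_0$ equal $1$ on $J$ and tend to $\rho(z)\in(\sqrt{1-\mu},1)$ on $B$. This gives property 3. Finally, by properties 1 and 2, the set $J$ is determined by the atoms of $D_J$ up to sign and order.
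\end{proof}

\subsection{Proof of the finite sample result: Corollary \ref{cor:finite}}
\begin{proof}
For invertible $D$, we have $L_N(D)=\sum_kN^{-1}\sum_i|\ip{h_k}{\alpha_i}|$. By the strong law of large numbers and convexity, the seminorm $h\mapsto N^{-1}\sum_i|\ip{h}{\alpha_i}|$ almost surely converges to $\sqrt{2/\pi}\,p\nn{h}$, uniformly on the unit sphere. So $L_N/L\to\sqrt{2/\pi}\,p$ uniformly over invertible $D\in\Dset$.

For the first part, suppose that $\delta_0$-accurate $\tau$-local minima $D_N$ exist for infinitely many $N$. Pass to a subsequence with $D_N\to D$. For every invertible $D'\in\Dset$ with $\|D'-D\|_F<\tau$, we get $\limsup L(D_N)\le L(D')$. So the matrices $D_N^{-1}D_0$ are bounded, and $D$ is invertible. By continuity, $D$ is a $\delta_0$-accurate local minimum of $L$, contradicting Theorem \ref{thm:cliff}.

For the second part, take a closed ball in $\Dset$ around $D_J$, of radius at most $\tau$, on which $L$ is finite and has $D_J$ as its unique minimizer. For large $N$, uniform convergence places the minimum of $L_N$ over this ball in its interior.
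\end{proof}

\subsection{Inequalities for $\nn{\cdot}$ and its dual}\label{sec:norm}
The norm $\nn{v}$ is invariant under permutations and sign changes of the coordinates, and it is nondecreasing in each $|v_l|$.

\begin{lemma}\label{lem:norm}
Let $v,z\in\R^K$, and let $T$ be a nonempty set of indices.
\begin{enumerate}
\item[(a)] $\|v\|_2\le\nn{v}\le\|v\|_1$ and $\nn{v}\ge\|v_T\|_1\nn{\one_T}/|T|$. In particular, $\nn{v}\ge\mu_*\|v\|_1$.
\item[(b)] $(\nn{z}^*)^2\le\|z\|_\infty^2+q\|z\|_2^2$.
\item[(c)] $\nn{v}\ge\nn{v_T}+\nn{v_{T^c}}-q|T|\,\|v_{T^c}\|_1$ and $\nn{v_T}\ge(1-q|T|)\|v_T\|_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first two bounds follow from $\E v_S=pv$ and $\|v_S\|_2\le\|v_S\|_1$. For the third, average $|v_T|$ over all permutations of $T$ and use convexity.

(b) By the Cauchy--Schwarz and Jensen inequalities,
\[
\nn{v}\ge\sum_{l:\,z_l\ne0}|v_lz_l|\;\E\big[\|z_S\|_2^{-1}\,\big|\,l\in S\big]
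\ge\sum_{l:\,z_l\ne0}\frac{|v_lz_l|}{(z_l^2+q\|z\|_2^2)^{1/2}} .
\]

(c) A union bound gives
\begin{equation}\label{eq:collide}
p^{-1}\,\E\big[1_{\{S\cap T\ne\emptyset\}}\|v_{S\setminus T}\|_1\big]\le q|T|\,\|v_{T^c}\|_1 .
\end{equation}
The first claim follows by taking expectations in
\[
\|v_S\|_2\ge\|v_{S\cap T}\|_2+\|v_{S\setminus T}\|_2-1_{\{S\cap T\ne\emptyset\}}\|v_{S\setminus T}\|_1 .
\]
The second follows from $\|v_{S\cap T}\|_2\ge\sum_{l\in T}|v_l|\,1_{\{S\cap T=\{l\}\}}$ and another union bound.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $g$ be a subgradient of $\nn{\cdot}$ at $h$. Then $\|g\|_\infty\le1$, and for every set $T$,
\[
0\le\ip{g}{h_T}\le\nn{h},\qquad
Q_h(h_T)=Q_h(h_{T^c})\le\min\big\{\ip{g}{h_T},\ q|T|\,\|h_{T^c}\|_1\big\}.
\]
\end{lemma}
\begin{proof}
A subgradient of a norm satisfies $\ip{g}{v}\le\nn{v}$ for all $v$. This gives $\|g\|_\infty\le1$ and $\ip{g}{h_T}\le\nn{h}$. Differentiating $\|h_S+th_{S\cap T}\|_2$ at $t=0$ gives
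\[
\ip{g}{h_T}=\frac1p\,\E\,\frac{\|h_{S\cap T}\|_2^2}{\|h_S\|_2},\qquad
Q_h(h_T)=\frac1p\,\E\,\frac{\|h_{S\cap T}\|_2^2\,\|h_{S\setminus T}\|_2^2}{\|h_S\|_2^3},
\]
where sets $S$ with $h_S=0$ contribute zero. The second integrand is symmetric in $T$ and $T^c$. It is at most the first integrand, and also at most $1_{\{S\cap T\ne\emptyset\}}\|h_{S\setminus T}\|_1$. Applying (\ref{eq:collide}) completes the proof.
\end{proof}

\end{document}
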